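# The Privacy Limit of Exact Distributed Optimization: Every Algorithm Leaks as Much as Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much a distributed optimization algorithm can hide if it converges to the exact optimum and does not rely on computational hardness. The agents have smooth, strongly convex objectives on $\mathbb R^p$ with generic linear terms. They may use private randomness, real-valued messages and infinitely many rounds. We prove that, for every such algorithm, an eavesdropper almost surely recovers all local gradients at the optimum. It also recovers all local Hessians there, up to errors whose ranks sum to $p$, regardless of the number of agents. For quadratic objectives, all but at most $p$ agents therefore disclose their entire objectives. A distributed form of Gaussian elimination attains this limit, and every exact algorithm for quadratic objectives reveals the full transcript of some such elimination. When some links are unobserved, the same results hold for the groups of agents that these links connect. The proof combines the product structure of communication with an optimal transport inequality.

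## 1 Introduction

In distributed optimization, $n$ agents minimize a sum of private objectives by exchanging messages over a network. These messages can expose the data behind the objectives (El Mrini et al., 2024). A central goal of the area is an algorithm that is exact and private, and that needs neither cryptography nor trusted neighbors. Each of the three main families of methods gives up part of this goal.

Differential privacy-based methods perturb the messages or the objectives (Huang et al., 2015; Nozari et al., 2018). Under standard adjacency relations, differential privacy conflicts with exact convergence (Ding et al., 2022), and the two have been reconciled only under additional restrictions (Wang and Nedić, 2024). However, the failure of differential privacy does not mean that an attacker can reconstruct anything.

Encryption-based methods retain accuracy and resist eavesdroppers (Zhang and Wang, 2019). They add computation and communication, and they assume that the attacker is computationally bounded.

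Correlated randomness-based methods use masks that cancel across the network (Wang, 2019; Gupta et al., 2020). They require each protected agent to have an honest neighbor. Xie et al. (2025) propose weighted gradient tracking in order to remove this requirement. Their notion of privacy is a weak one: the attacker should be unable to determine the private quantities uniquely. This raises the question of what an exact algorithm can hide even in this weak sense.

Few lower bounds apply to all algorithms. Kushilevitz (1992) characterizes the finite two-party functions that can be computed with perfect privacy. Li et al. (2021) bound the leakage implied by the output, and Yu et al. (2026) identify additional unavoidable leakage for maxima and medians. In economics, Nisan and Segal (2006) show that finding an efficient allocation reveals supporting prices, which correspond to our optimal gradients. Saari and Simon (1978) show that universally convergent price dynamics need derivatives of the aggregate demand. None of these results determines what must be disclosed about the local objectives beyond a certificate of optimality.

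In this paper, we determine this leakage up to second order for smooth objectives, and completely for quadratic objectives. The main contributions are as follows.

1) We prove that every exact algorithm reveals the local gradients at the optimum, and the local Hessians up to total rank $p$ (Theorem 1). The Hessians play no role in verifying optimality, yet they cannot be hidden while the optimum is being found.

2) We give an elimination algorithm for quadratic objectives that reveals nothing beyond the quantities in Theorem 1 (Theorem 2). The bound is thus attained for every $n$ and $p$.

3) Both results cover every strongly connected directed graph and every placement of eavesdroppers and curious agents. They show that the honest-neighbor assumption cannot be removed. We also give an explicit attack on weighted gradient tracking.

The statement about gradients follows from the classical rectangle argument, as in Nisan and Segal (2006). The new part is the statement about Hessians. Its analytic core is an inequality of Brascamp–Lieb type. Transport proofs of such inequalities go back to Barthe (1998); see also Serre (2018). Our use of transport for families of curved surfaces was suggested by the work of He and Jian (2026) on Kakeya–Brascamp–Lieb inequalities. We need an asymptotically exact constant and prove the required inequality directly.

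Section 2 formulates the problem, examines weighted gradient tracking, and presents the elimination method. Sections 3 and 4 prove the leakage bound and the matching privacy guarantee. Section 5 gives examples, and Section 6 concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For symmetric matrices, $\preceq$ is the semidefinite order. All random elements take values in standard Borel spaces, and all maps are Borel. A random variable is *determined by* another if it is almost surely (a.s.) a function of it.

## 2 Problem Formulation and Algorithm

### 2.1 Problem Formulation

Consider $n\ge2$ agents on a directed graph $\mathbb G=([n],\mathcal E)$. They seek the solution $x^*$ of

$$\min_{x\in\mathbb R^p}\ \sum_{i=1}^n f_i(x),\qquad f_i(x)=\phi_i(x)-\langle b_i,x\rangle .\tag{1}$$

Additive constants play no role, so we set $f_i(0)=0$.

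**Assumption 1.** Each $\phi_i$ is $C^3$, satisfies $\mu I\preceq\nabla^2\phi_i\preceq LI$ with $\mu>0$, and has third derivatives bounded by $L$.

**Assumption 2.** The pairs $(\phi_i,b_i)$ are random and independent across agents. Each $b_i$ has a conditional Lebesgue density given $\phi_i$.

**Assumption 3.** The graph $\mathbb G$ is strongly connected.

The law of $\phi_i$ is arbitrary. Our reconstruction results hold almost surely, so they persist under any joint law that is absolutely continuous with respect to one satisfying Assumption 2. For a countable family of functions $\phi_i$, they hold for every choice of these functions and almost every $(b_1,\dots,b_n)$.

Some genericity is necessary. If the optimum and the optimal gradients can be guessed with positive probability, the agents can confirm the guess and, when it is right, reveal nothing else.

**Definition 1.** In an *algorithm*, each agent has an independent random seed. In each round $k$, agent $i$ sends a message on each outgoing link and forms an estimate $x_i^k$. Both are arbitrary functions of $(\phi_i,b_i)$, the seed, and the messages received earlier. The algorithm is *exact* if $x_i^k\to x^*$ in probability for every $i$.

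The seeds cover private step sizes, mixing weights, initial states and noise.

The attacker knows the algorithm and the law in Assumption 2, and has unlimited computing power. It controls a possibly empty set of honest-but-curious agents. It observes their links and any further set of eavesdropped links. Its *view* $V$ consists of the objectives and seeds of the curious agents and all messages on observed links.

Delete the observed links and ignore directions. We call the resulting connected components $\mathcal B_1,\dots,\mathcal B_m$ *blocks*. A curious agent is a block by itself, and the other blocks are *honest*. If all links are eavesdropped, every block is a single agent. A pre-shared secret key counts as an unobserved link. We assume $m\ge2$.

Let $F_j(x)=\Phi_j(x)-\langle u_j,x\rangle$ be the sum of the objectives in block $j$, where $\Phi_j=\sum_{i\in\mathcal B_j}\phi_i$ and $u_j=\sum_{i\in\mathcal B_j}b_i$. Define

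$$g_j^*=\nabla F_j(x^*),\qquad H_j=\nabla^2F_j(x^*),\qquad H=\sum_jH_j,\qquad \mathbf H=(H_1,\dots,H_m).$$

Since $\sum_jg_j^*=0$, the optimum and these gradients are described by the *certificate*

$$z^*=(x^*,g_1^*,\dots,g_{m-1}^*)\in\mathbb R^d,\qquad d=mp .$$

### 2.2 Privacy Leakage in Weighted Gradient Tracking

The tracking variables of Xie et al. (2025) start at $y_i^1=\lambda_1\nabla f_i(x_i^1)$ and follow

$$y_i^{k+1}=\sum_l[B_k]_{il}\,y_l^k+\lambda_{k+1}\nabla f_i(x_i^{k+1})-\lambda_k\nabla f_i(x_i^k).$$

The weights $\lambda_k\to0$ are common to all agents. The matrices $B_k$ are column-stochastic, with entries at least $\underline b>0$ on the links and on the diagonal.

Let $e_i^k$ be the sum of the tracking messages leaving agent $i$ in round $k$, minus the sum of those entering it. An observer of the links of agent $i$ can compute

$$\frac1{\lambda_{k+1}}\sum_{l=1}^ke_i^l=\nabla f_i(x_i^{k+1})-\frac{y_i^{k+1}}{\lambda_{k+1}} .\tag{2}$$

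Suppose that the iterates converge to $x^*$ and that $\lambda_{k+1}/\lambda_k\to1$, as for the polynomial schedules used in that paper. Fix one coordinate and put $w^k=(y_i^k/\lambda_k)_{i\in[n]}$. Then

$$w^{k+1}=(\lambda_k/\lambda_{k+1})B_kw^k+o(1),\qquad \mathbf 1^Tw^k\to0 .$$

A product of $n$ consecutive matrices $B_k$ has all entries at least $\underline b^{\,n}$. Hence $\|w^{k+n}\|_1\le(1-n\underline b^{\,n}+o(1))\|w^k\|_1+o(1)$, and so $w^k\to0$.

Thus (2) converges to $\nabla f_i(x^*)$, the gradient that the decaying weights were meant to erase. Theorem 1 will show that no modification of the method can prevent this.

### 2.3 An Elimination-Based Privacy-Preserving Method

**Definition 2.** A *scheme* is a pair $(T,o)$. Here $T=(t_1,\dots,t_p)$ is a basis of $\mathbb R^p$, and $o:[p]\to[m]$ assigns an *owner* to each pivot. By the Cholesky factorization of $T^THT$, there are unique vectors $c_1,\dots,c_p$ with

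$$H=\sum_{a=1}^pc_ac_a^T,\qquad\langle c_a,t_l\rangle=0\ \ (l<a),\qquad\langle c_a,t_a\rangle>0 .\tag{3}$$

The *residuals* of $\mathbf H$ are

$$W_j^{T,o}(\mathbf H)=H_j-\sum_{a:\,o(a)=j}c_ac_a^T,\qquad j\in[m].\tag{4}$$

The residuals sum to zero and depend continuously on $(T,\mathbf H)$. The following algorithm solves quadratic problems. It uses coordinates in the basis $T$. To *announce* a message means to flood it through $\mathbb G$.

**Algorithm 1** (for a fixed scheme).

1. In each block, choose a leader and a spanning tree of unobserved links. Each tree link carries an infinite string of fresh random bits as a key. From the leaves to the leader, each agent encodes the sum of the objectives in its subtree as a bit string. It adds the key shared with its parent modulo 2 and announces the result. Leader $j$ sets $Q_j=F_j$.
2. For $a=1,\dots,p$, every leader $j\ne o(a)$ announces the affine function $\partial_aQ_j$. Leader $o(a)$ computes $\ell_a=\sum_j\partial_aQ_j$ and subtracts $\ell_a^2/(2\,\partial_a\ell_a)$ from $Q_{o(a)}$.
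3. For $a=p,\dots,1$, leader $o(a)$ solves $\ell_a(x)=0$ for $x_a$ and announces this value.

Step 1 needs no communication when all blocks are single agents.

## 3 Leakage Analysis

Throughout this section, Assumptions 1 and 2 hold and the algorithm is exact. We attach a number $\tau\ge0$ to the attacker's posterior law of $\mathbf H$. A transport inequality shows, in effect, that $\tau\le\tau/2$. Linear algebra then shows that $\tau=0$ forces the structure (4).

### 3.1 Basic Definitions and Lemmas

Let $\Theta_j$ collect the pairs $(\phi_i,b_i)$ and the seeds of block $j$. Every message entering a block is observed. By induction over the rounds, the view can be listed as $V=(V_1,V_2,\dots)$, where $V_t$ is a function of $(\Theta_{j(t)},V_{<t})$ for a fixed sequence $j(t)$. The estimates formed in block $j$ are functions of $(\Theta_j,V)$.

Only these two properties of the partition and the view will be used. Part (a) of the next lemma is standard; see, for example, Maurer (1993).

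**Lemma 1.** (a) The variables $\Theta_1,\dots,\Theta_m$ are conditionally independent given $V$. (b) The certificate $z^*$ is determined by $V$.

**Proof.** Suppose that the conditional law given $V_{<t}$ is a product. Under this law, $V_t$ depends on one factor only, so conditioning on it leaves a product. Induction and martingale convergence give (a).

By exactness, $x^*$ is determined by $(\Theta_1,V)$ and also by $(\Theta_2,V)$. Given $V$, it is therefore independent of itself, and hence constant. The vectors $\nabla F_j(x^*)$ are then conditionally independent and sum to zero. Thus each of them is conditionally constant. ∎

A *rectangle* is an event $\bigcap_j\{\Theta_j\in C_j\}$. A *rectangular variable* is a finite-valued random variable whose level sets are rectangles. The next lemma handles real-valued messages.

**Lemma 2.** Let $Y'$ be a finite-valued function of $V$, and let $\delta>0$. There are a rectangular variable $Y$ and a finite-valued function $\tilde Y$ of $V$ such that $\tilde Y$ determines $Y'$ and $\mathbb P(Y\ne\tilde Y)<\delta$.

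**Proof.** We first prove the statement with $V_{\le t}$ in place of $V$, by induction. The case $t=0$ is trivial.

For $t\ge1$, the variable $Y'$ is a function of $(\Theta_{j(t)},V_{<t})$. Encode $V_{<t}$ as a sequence of bits. By martingale convergence, there are a finite initial segment $Y''$ of this sequence and a finite-valued map $\alpha$ with

$$\mathbb P\big(Y'\ne\alpha(\Theta_{j(t)},Y'')\big)<\delta/2 .$$

Apply the induction hypothesis to $Y''$ and $\delta/2$. It gives $Y_0$ and $\tilde Y_0$, with $Y''=\sigma(\tilde Y_0)$ for some map $\sigma$. Then

$$\tilde Y=(\tilde Y_0,Y'),\qquad Y=\big(Y_0,\alpha(\Theta_{j(t)},\sigma(Y_0))\big)$$

have the required properties.

A finite-valued function of the whole view agrees, outside an event of probability less than $\delta/2$, with a finite-valued function $Y''$ of some $V_{\le t}$. The same construction then applies. ∎

We now introduce the geometry. Write a general point of $\mathbb R^d$ as $z=(x,g_1,\dots,g_{m-1})$, and put $g_m=-\sum_{j<m}g_j$. Let $\mathcal K$ be the compact set of tuples $\mathbf H$ with $\mu I\preceq H_j\preceq nLI$ for all $j$.

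For $\mathbf H\in\mathcal K$, define $J_jz=H_jx-g_j$, and stack these maps into a $d\times d$ matrix $J$. Since $\sum_jJ_jz=Hx$, we have $|\det J|=\det H$.

**Definition 3.** For a $d\times d$ matrix $G\succ0$ and a probability measure $\pi$ on $\mathcal K$, let

$$\Delta(G,\mathbf H)=\sum_j\log\det(J_jG^{-1}J_j^T)-\log\det(JG^{-1}J^T),$$

$$\tau(\pi)=\inf_{G\succ0}\int\Delta(G,\mathbf H)\,\pi(d\mathbf H).$$

Let $\Lambda$ be the block-diagonal part of $JG^{-1}J^T$, and let $\theta_1,\dots,\theta_d$ be the eigenvalues of $\Lambda^{-1/2}JG^{-1}J^T\Lambda^{-1/2}$. They sum to $d$, so

$$\Delta(G,\mathbf H)=\sum_{a=1}^d(\theta_a-1-\log\theta_a)\ge0 .\tag{5}$$

Block $j$ knows that the certificate lies on the surface $g_j=\nabla\Phi_j(x)-u_j$. To parametrize it, fix $j'\ne j$, and let $s\in\mathbb R^{d-p}$ collect $x$ and all $g_l$ with $l\notin\{j,j'\}$. The linear map $z\mapsto(s,g_j)$ has determinant $\pm1$.

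Let $\chi_j(s,u)$ be the point whose coordinates $(s,g_j)$ equal $(s,\nabla\Phi_j(x)-u)$. The map $\chi_j$ preserves Lebesgue measure. The matrix $E_j=\partial\chi_j/\partial s$ has full column rank and is an affine function of $H_j=\nabla^2\Phi_j(x)$.

The last $p$ rows of the inverse Jacobian of $\chi_j$ form $J_j$. Jacobi's identity for complementary minors therefore gives $\det(E_j^TGE_j)=\det G\,\det(J_jG^{-1}J_j^T)$. Hence

$$\sum_j\log\det(E_j^TGE_j)-(m-1)\log\det G=\Delta(G,\mathbf H)+2\log\det H .\tag{6}$$

We use the following facts from optimal transport. Hessians of convex functions are understood as coefficients of second-order Taylor expansions, which exist almost everywhere by Alexandrov's theorem.

**Lemma 3** (Brenier, 1991; McCann, 1997, Section 4). (a) Let $q$ and $q'$ be probability densities on $\mathbb R^d$ with bounded supports. There is a convex $\psi$ such that $\nabla\psi$ pushes $q$ forward to $q'$, and $q=q'(\nabla\psi)\det\nabla^2\psi$ holds $q$-almost everywhere.

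(b) For every finite convex function $\varphi$ and probability density $h$ on a Euclidean space, $\int h(\nabla\varphi)\det\nabla^2\varphi\le1$.

Suppose that $q'$ is supported in a compact convex set $\mathcal O$. We may then replace $\psi(z)$ by $\sup_{\xi\in\mathcal O}(\langle\xi,z\rangle-\psi^*(\xi))$, where $\psi^*$ is the convex conjugate. This function is finite everywhere, and its gradients lie in $\mathcal O$.

For $\Gamma\succ0$, define

$$R_\Gamma(\mathbf H)=\sum_jE_j(E_j^T\Gamma E_j)^{-1}E_j^T-(m-1)\Gamma^{-1}.$$

Since $d=mp$,

$$\operatorname{tr}\big(R_\Gamma(\mathbf H)\Gamma\big)=m(d-p)-(m-1)d=0 .\tag{7}$$

The next lemma is the main estimate. Its essential feature is the factor $\frac12$ in the first term on the right.

**Lemma 4.** Fix $\Gamma\succ0$ and $r>0$. Let $\mathcal O=\{\xi:\xi^T\Gamma^{-1}\xi\le r^2\}$, and let $\beta$ be its mass under $\mathcal N(0,\Gamma)$. There is a constant $K$, depending only on $\Gamma,r,n,p,\mu,L$, with the following property.

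Let $C$ be a rectangle. Let $B\subseteq C$ be an event of positive probability on which $\|z^*-z_0\|\le\varepsilon$, for some fixed $z_0$ and $0<\varepsilon\le1$. Put $\nu=\mathbb P(\cdot\mid B)$. Then there are functions $G$ and $\xi$ of $z^*$ such that, under $\nu$, $G\succ0$ a.s., $\xi$ has the law $\mathcal N(0,\Gamma)$ conditioned on $\mathcal O$, and

$$\mathbb E_\nu\Delta(G,\mathbf H)\le\tfrac12\mathbb E_\nu\Delta(\Gamma,\mathbf H)+\tfrac12\mathbb E_\nu\big[\xi^TR_\Gamma(\mathbf H)\xi\big]+K\varepsilon+m\log\frac1\beta+\log\frac1{\mathbb P(B\mid C)} .\tag{8}$$

**Proof.** *Step 1: densities and transport.* Given $C$, the pairs $(\Phi_j,u_j)$ are independent, with laws of the form $\rho_j(d\Phi_j)h_j(\Phi_j,u_j)\,du_j$.

For fixed $\Phi=(\Phi_j)_j$, strong convexity makes $z\mapsto(\nabla\Phi_j(x)-g_j)_j$ a diffeomorphism of $\mathbb R^d$. Its derivative is $J$, and its inverse sends $(u_j)_j$ to $z^*$. Hence, under $\nu$, the pair $(\Phi,z^*)$ has a density with respect to $\rho_1\otimes\dots\otimes\rho_m\otimes dz$ that is at most

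$$\frac{\det H}{\mathbb P(B\mid C)}\prod_jh_j\big(\Phi_j,\nabla\Phi_j(x)-g_j\big).\tag{9}$$

Here and below, the Hessians $H_j$ are evaluated at $x$.

Let $q$ be the density of $z^*$ under $\nu$, and let $\gamma$ be the density of $\mathcal N(0,\Gamma)$. Apply Lemma 3(a) with $q'=\beta^{-1}\gamma\mathbf 1_{\mathcal O}$. Put $\xi=\nabla\psi(z)$ and $G=\nabla^2\psi(z)$. Then, $q$-almost everywhere,

$$q=\beta^{-1}\gamma(\xi)\det G\qquad\text{and}\qquad G\succ0 .\tag{10}$$

*Step 2: an integral bound on each surface.* Let $\gamma_{j,H_j}$ be the density of $\mathcal N(0,E_j^T\Gamma E_j)$. Define

$$w_j(\Phi_j,z)=\mathbf 1_{\{\|z-z_0\|\le\varepsilon\}}\det(E_j^TGE_j)\,\gamma_{j,H_j}(E_j^T\xi),$$

and set $w_j=0$ where $\psi$ has no second-order expansion. We claim that, for every $\Phi_j$ and $u$,

$$\int w_j\big(\Phi_j,\chi_j(s,u)\big)\,ds\le e^{K\varepsilon/m}.\tag{11}$$

By the bound on third derivatives, there is a constant $\kappa$ such that the Hessian of $s\mapsto\langle\xi',\chi_j(s,u)\rangle$ has norm at most $\kappa$ for all $\xi'\in\mathcal O$. Let $s_0$ and $x_0$ be the corresponding coordinates of $z_0$. The function

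$$\varphi(s)=\psi(\chi_j(s,u))+\tfrac\kappa2\|s-s_0\|^2$$

is a supremum of convex functions, so it is convex. Wherever $\psi$ has a second-order expansion at $\chi_j(s,u)$,

$$\nabla\varphi(s)=E_j^T\xi+\kappa(s-s_0),\qquad\nabla^2\varphi(s)\succeq E_j^TGE_j .$$

Put $A=\nabla^2\Phi_j(x_0)$, which does not depend on $s$. Where $w_j\ne0$, both $s-s_0$ and $H_j-A$ are $O(\varepsilon)$. The function $(H_j,y)\mapsto\log\gamma_{j,H_j}(y)$ is Lipschitz on the compact set of arguments that occur. For a suitable $K$, we therefore have

$$w_j\le e^{K\varepsilon/m}\,\gamma_{j,A}(\nabla\varphi)\det\nabla^2\varphi .$$

Lemma 3(b) now gives (11).

*Step 3: combining the surfaces.* Define

$$\bar w_j(z)=\int w_j(\Phi_j,z)\,h_j\big(\Phi_j,\nabla\Phi_j(x)-g_j\big)\,\rho_j(d\Phi_j).$$

Substituting $z=\chi_j(s,u)$ and using (11) gives $\int\bar w_j\,dz\le e^{K\varepsilon/m}$. Consider the random variable

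$$X=\frac{\prod_jw_j(\Phi_j,z^*)}{q(z^*)^{m-1}\det H}.$$

By (9), for $q$-almost every $z$,

$$\mathbb E_\nu[X\mid z^*=z]\le\frac{\prod_j\bar w_j(z)}{\mathbb P(B\mid C)\,q(z)^m}.$$

The conditional Jensen inequality and Hölder's inequality give

$$\mathbb E_\nu X^{1/m}\le\mathbb P(B\mid C)^{-1/m}\int\prod_j\bar w_j^{1/m}\,dz\le\mathbb P(B\mid C)^{-1/m}e^{K\varepsilon/m}.\tag{12}$$

*Step 4: evaluating $X$.* Insert (10) and the Gaussian densities into $X$. The powers of $2\pi$ cancel because $m(d-p)=(m-1)d$. Applying (6) to both $G$ and $\Gamma$ gives, $\nu$-a.s.,

$$\log X=\Delta(G,\mathbf H)-\tfrac12\Delta(\Gamma,\mathbf H)-\tfrac12\xi^TR_\Gamma(\mathbf H)\xi+(m-1)\log\beta .$$

The first term is nonnegative and the others are bounded, so $\mathbb E_\nu\log X$ is well defined. By Jensen's inequality and (12), it is at most $K\varepsilon-\log\mathbb P(B\mid C)$. This proves (8). ∎

**Lemma 5.** Let $\mathbf Y=(Y_1,Y_2,\dots)$ be a sequence of rectangular variables that determines $z^*$. Let $\pi_{\mathbf Y}$ be the conditional law of $\mathbf H$ given $\mathbf Y$. Almost surely, $\pi_{\mathbf Y}$ is a product measure and $\tau(\pi_{\mathbf Y})=0$.

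**Proof.** Conditioning on a rectangle preserves the independence of the $\Theta_j$. By martingale convergence, they are independent given $\mathbf Y$. Since $\mathbf Y$ determines $x^*$, the measure $\pi_{\mathbf Y}$ is a product.

Suppose that $\tau(\pi_{\mathbf Y})>0$ with positive probability. By continuity, the infimum defining $\tau$ can be restricted to rational matrices. Hence there are a fixed $\Gamma\succ0$ and $\eta>0$ such that, with positive probability,

$$2\eta\le\tau(\pi_{\mathbf Y})\le\int\Delta(\Gamma,\cdot)\,d\pi_{\mathbf Y}\le3\eta .\tag{13}$$

Choose $r$ so large that $m\log(1/\beta)\le\eta/4$, and let $\varepsilon\in(0,1/2)$.

By a countable covering, there is a $\mathbf Y$-measurable event $B_0$ of positive probability on which (13) holds and

$$\|z^*-z_0\|\le\varepsilon,\qquad\Big\|\int R_\Gamma\,d\pi_{\mathbf Y}-R_0\Big\|\le\varepsilon$$

for some fixed $z_0$ and $R_0$. By (7), we can choose $R_0$ with $\operatorname{tr}(R_0\Gamma)=0$.

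By Lévy's zero–one law, some level set $C$ of some $(Y_1,\dots,Y_t)$ satisfies $\mathbb P(B_0\mid C)\ge1-\varepsilon$. This set is a rectangle. Apply Lemma 4 with $B=B_0\cap C$.

The event $B$ and the variables $G$ and $\xi$ are determined by $\mathbf Y$. Conditioning on $\mathbf Y$ therefore gives

$$\mathbb E_\nu\Delta(G,\mathbf H)\ge2\eta,\qquad\mathbb E_\nu\Delta(\Gamma,\mathbf H)\le3\eta,$$

$$\mathbb E_\nu\big[\xi^TR_\Gamma(\mathbf H)\xi\big]\le\operatorname{tr}\big(R_0\,\mathbb E_\nu\xi\xi^T\big)+\varepsilon r^2\|\Gamma\| .$$

By symmetry, $\mathbb E_\nu\xi\xi^T$ is a multiple of $\Gamma$, so the trace vanishes. Now (8) reads $2\eta\le\frac32\eta+\frac14\eta+O(\varepsilon)$, with a constant independent of $\varepsilon$. This is false for small $\varepsilon$. ∎

Call a subset of $\mathcal K$ *flat* if, for some scheme, all residuals (4) are constant on it.

**Lemma 6.** If $\pi=\pi_1\otimes\dots\otimes\pi_m$ is a probability measure on $\mathcal K$ with $\tau(\pi)=0$, then its support is flat.

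**Proof.** *Step 1: a family of norms.* Choose $G_k$ such that $\Delta(G_k,\cdot)\to0$ $\pi$-almost everywhere. By Fubini's theorem, there are a tuple $\mathbf H^0$ and sets $\mathcal D_j$ of full $\pi_j$-measure with the following property. The convergence holds at $\mathbf H^0$, and it still holds when any one entry $H_j^0$ is replaced by an element of $\mathcal D_j$.

At every tuple where the convergence holds, all eigenvalues in (5) tend to one. Hence, uniformly in $z$,

$$z^TG_kz=(1+o(1))\sum_j(J_jz)^T(J_jG_k^{-1}J_j^T)^{-1}J_jz .\tag{14}$$

Let $J_j^0$ and $H^0$ correspond to $\mathbf H^0$. Define norms on $\mathbb R^p$ by $|v|_{j,k}^2=v^T\big(J_j^0G_k^{-1}(J_j^0)^T\big)^{-1}v$.

Take $H_j^0+D\in\mathcal D_j$, an index $l\ne j$, and $v\in\mathbb R^p$. For the modified tuple, let $z$ solve $J_lz=v$ and $J_{l'}z=0$ for all $l'\ne l$. Summing these equations gives $(H^0+D)x=v$, so $J_j^0z=-D(H^0+D)^{-1}v$.

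At this $z$, the sum in (14) equals $|v|_{l,k}^2$ for the modified tuple, and $|v|_{l,k}^2+|J_j^0z|_{j,k}^2$ for $\mathbf H^0$. Let $\mathcal M_j$ be the set of matrices $D(H^0+D)^{-1}$ with $H_j^0+D\in\mathcal D_j$. We have shown that, for each $M\in\mathcal M_j$ and $l\ne j$,

$$|Mv|_{j,k}\le o(1)\,|v|_{l,k}\quad\text{uniformly in }v.\tag{15}$$

Put $S=(H^0)^{-1/2}$. Replace every Hessian $A$ by $SAS$, and every norm $|v|$ by $|S^{-1}v|$. This preserves flatness and (15). We may thus assume $H^0=I$. Every $M=I-(I+D)^{-1}$ is then symmetric.

*Step 2: constructing the scheme.* We claim that (15) and symmetry yield an orthonormal basis $t_1,\dots,t_p$ and a map $o$ such that

$$\langle t_a,Mt_{a'}\rangle=0\qquad\text{whenever } a'\ge a,\ M\in\mathcal M_j,\ j\ne o(a).\tag{16}$$

For each $k$, minimize $|v|_{l,k}$ over all indices $l$ and all Euclidean unit vectors $v$. Along a subsequence, the minimizing index $l$ is constant, and the minimizing vectors $v_k$ converge to some $t_1$. Put $o(1)=l$. For $M\in\mathcal M_j$ with $j\ne l$, minimality and (15) give

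$$\|Mv_k\|\,|v_k|_{l,k}\le|Mv_k|_{j,k}\le o(1)\,|v_k|_{l,k}.$$

Thus $Mt_1=0$.

Let $P$ be the orthogonal projection onto $t_1^\perp$, and replace every $M$ by $PMP$ on this subspace. Keep the norms with index $j\ne l$. Replace the norm with index $l$ by the quotient norm $\min_{\alpha\in\mathbb R}|v+\alpha t_1|_{l,k}$.

For $j\ne l$, each $M\in\mathcal M_j$ annihilates $t_1$ and has range in $t_1^\perp$, so (15) is preserved. For $M\in\mathcal M_l$, the quotient norm of $PMv$ is at most $|Mv|_{l,k}$, so (15) is again preserved. Induction on the dimension proves (16).

*Step 3: constancy of the residuals.* Work in the basis $t_1,\dots,t_p$. Take $H_j^0+D\in\mathcal D_j$, and write $I+D=\sum_ac_ac_a^T$ as in (3).

On the indices $a,\dots,p$, the matrix $\sum_{a'\ge a}c_{a'}c_{a'}^T$ is a Schur complement of $I+D$. It is therefore the inverse of the corresponding principal submatrix of $(I+D)^{-1}=I-M$. If $o(a)\ne j$, then by (16) this submatrix has the same first row and column as the identity. So does its inverse, which forces $c_a=t_a$. Consequently,

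$$D=\sum_{a:\,o(a)=j}(c_ac_a^T-t_at_a^T).\tag{17}$$

Now take any $\mathbf H\in\prod_j\mathcal D_j$. For each $a$, use the vector $c_a$ obtained from block $o(a)$. Summing (17) over the blocks gives $H=\sum_ac_ac_a^T$, which is the decomposition (3) by uniqueness. Hence

$$W_j^{T,o}(\mathbf H)=H_j^0-\sum_{a:\,o(a)=j}t_at_a^T .$$

The residuals are constant on a set of full measure. By continuity, they are constant on the support. ∎

### 3.2 Leakage Results

**Theorem 1.** Let Assumptions 1 and 2 hold. For every exact algorithm and every attacker with $m\ge2$ blocks, there are functions $\hat z$, $(T,o)$ and $\hat W_1,\dots,\hat W_m$ of the view such that, almost surely,

$$\hat z=z^*,\qquad\hat W_j=W_j^{T,o}(\mathbf H)\quad\text{for all }j\in[m].$$

In particular, $H_j-\hat W_j\succeq0$ for all $j$, and

$$\sum_{j=1}^m\operatorname{rank}(H_j-\hat W_j)=p .$$

**Proof.** Lemma 1 provides $\hat z$. Let $\pi_V$ be the conditional law of $\mathbf H$ given $V$. We show that its support is a.s. flat.

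Encode $V$ as a sequence of bits. Apply Lemma 2 to the first $N$ bits with $\delta=2^{-N}$, obtaining $Y_N$ and $\tilde Y_N$. By the Borel–Cantelli lemma, the events

$$\Omega_k=\{Y_N=\tilde Y_N\text{ for all }N\ge k\}$$

increase to an event of probability one. Thus each sequence $\mathbf Y_k=(Y_N)_{N\ge k}$ determines $V$, and hence also $z^*$ and $\Omega_k$. By Lemmas 5 and 6, the support of $\pi_{\mathbf Y_k}$ is a.s. flat.

On $\Omega_k$, the variables $\mathbf Y_k$ and $V$ determine each other. There, $\pi_{\mathbf Y_k}$ is proportional to the measure $\mathbb P(\{\mathbf H\in\cdot\}\cap\Omega_k\mid V)$. The support $\mathcal S_k$ of this measure is therefore flat, or empty, for almost every view. The sets $\mathcal S_k$ increase, and their union is dense in the support of $\pi_V$.

Fix such a view and a tuple $\mathbf H^0$ in some $\mathcal S_k$. Gram–Schmidt orthogonalization of $T$ in the inner product of $H^0$ does not change the conditions in (3). It thus suffices to consider schemes with $T^TH^0T=I$, and these form a compact set. The schemes whose residuals are constant on $\mathcal S_k$ form a decreasing sequence of nonempty closed subsets. Any scheme in their intersection has constant residuals on the support of $\pi_V$.

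It remains to choose the scheme measurably. Consider the set of triples $(v,T,o)$ for which the residuals have zero variance under $\pi_v$. This set is Borel, and its section at each $v$ is $\sigma$-compact. Every such set has a Borel selection, by the Arsenin–Kunugui theorem (Kechris, 1995, Theorem 18.18). With this selection, put $\hat W_j=\int W_j^{T,o}\,d\pi_V$.

The last assertions follow from (4), since $c_1,\dots,c_p$ are linearly independent. ∎

**Corollary 1.** For every exact algorithm, the following hold almost surely.

(a) The attacker recovers $H_j$ exactly for all but at most $p$ blocks, and it knows which ones. For quadratic objectives, it recovers the entire function $F_j$ of each of these blocks.

(b) An attacker who also learns the global Hessian $H$ recovers every $H_j$.

(c) If all links are observed, the estimates $\hat H_i=\mathbb E[H_i\mid V]$ satisfy $\sum_{i=1}^n\|\hat H_i-H_i\|_F^2\le2p(L-\mu)^2$, regardless of $n$.

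(d) The gradient $\nabla f_i(x^*)$ and the estimate $\hat H_i$ in (c) are determined by the messages that agent $i$ sends and receives. Hence, even without an eavesdropper, at least $n-p$ agents reveal their Hessians exactly to the coalition of their own neighbors.

**Proof.** A block that owns no pivot has $H_j=\hat W_j$. A quadratic is determined by its Hessian and its gradient at one point. This proves (a). Part (b) holds because $H$ and $T$ determine the vectors $c_a$.

For (c), let $\mathbf H'$ lie in the support of $\pi_V$. It has the same residuals as $\mathbf H$, so $\sum_i\operatorname{rank}(H_i'-H_i)\le2p$. Each difference has spectral norm at most $L-\mu$. Hence $\sum_i\|H_i'-H_i\|_F^2\le2p(L-\mu)^2$. Average over $\mathbf H'$ and apply Jensen's inequality.

For (d), let $V^{(i)}$ be the messages sent or received by agent $i$. Apply Lemma 1 to the partition $\{i\},[n]\setminus\{i\}$ with view $V^{(i)}$. It shows that $V^{(i)}$ determines $x^*$ and $\nabla f_i(x^*)$, and that $H_i$ is independent of the other agents' data given $V^{(i)}$. The full set of messages is a function of those data and $V^{(i)}$. Hence $\mathbb E[H_i\mid V]=\mathbb E[H_i\mid V^{(i)}]$. By (a), this equals $H_i$ for at least $n-p$ agents. ∎

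By martingale convergence, each recovered quantity is a limit in probability of estimates based on finitely many rounds.

## 4 Privacy Analysis

We now show that Algorithm 1 reveals only what Theorem 1 requires.

**Theorem 2.** Let Assumption 3 hold, and let the objectives be strongly convex quadratics. Fix any attacker and any scheme $(T,o)$.

(a) Under Algorithm 1, every agent obtains $x^*$ in finitely many rounds. The law of the view depends only on $z^*$, the residuals $W_j=W_j^{T,o}(\mathbf H)$, and the objectives of the curious agents.

(b) Suppose that all owners are honest and that $(H_j,u_j)_{j\in[m]}$ has a joint density. Then any estimates $\hat H_j$ computed from the view satisfy, almost surely,

$$\sum_{j=1}^m\operatorname{rank}(H_j-\hat H_j)\ge p,\qquad\hat H_j\ne H_j\ \text{ for every owner }j .$$

**Proof.** (a) The announcements of Step 1 use independent one-time keys. They are uniform bit strings, independent of the objectives.

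We claim that, before pivot $a$ is processed,

$$\sum_jQ_j(x)=\tfrac12\sum_{a'\ge a}\langle c_{a'},x-x^*\rangle^2+\text{const}.$$

For $a=1$, this follows from (3). If it holds for $a$, then $\ell_a=\langle c_a,t_a\rangle\langle c_a,x-x^*\rangle$. The owner therefore subtracts $\frac12\langle c_a,x-x^*\rangle^2$, and the claim follows for $a+1$. The equations $\ell_a=0$ form a nonsingular triangular system with solution $x^*$. Step 3 thus announces $x^*$.

After Step 2, the function $Q_j$ has gradient $W_j(x-x^*)+g_j^*$. Subtractions made after pivot $a$ do not involve $x_a$. Hence the function announced by block $j\ne o(a)$ at pivot $a$ is the $a$-th entry of this final gradient. All announcements of Steps 2 and 3 are therefore functions of $z^*$ and the residuals.

(b) A curious agent owns no pivot, so its objective is determined by $z^*$ and its residual. By (a), the view is conditionally independent of $H$ given $z^*$ and the residuals.

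The map $(H_j,u_j)_j\mapsto(W_1,\dots,W_{m-1},H,z^*)$ is a diffeomorphism onto an open set. Its inverse is given by (4) and $u_j=H_jx^*-g_j^*$. Thus $H$ has a conditional density given $z^*$, the residuals and the view.

It follows that $\det(H-\sum_j\hat H_j)\ne0$ a.s., and subadditivity of the rank gives the first assertion. The free entries of the Cholesky factor also have a conditional density. For an owner $j$, the number $\operatorname{tr}(H_j-W_j)=\sum_{o(a)=j}\|c_a\|^2$ therefore has no conditional atoms. This gives the second assertion. ∎

For quadratic objectives, Theorem 1 and this proof show that the view of any exact algorithm determines all announcements of Steps 2 and 3 for some scheme. The scheme may depend on the view. Conversely, every scheme is realized by an algorithm that reveals nothing more about the honest agents.

The role of the topology also follows. An agent with no unobserved link to an honest agent always discloses its optimal gradient. Within a larger block, Algorithm 1 reveals nothing about how $F_j$ is divided among the agents.

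**Corollary 2.** Consider two lists of positive definite local Hessians that agree at the curious agents, and let $\mathbf H$ and $\mathbf H'$ be their block sums.

(a) If $\mathbf H$ and $\mathbf H'$ have the same residuals under some scheme, then Algorithm 1 with that scheme produces identically distributed views whenever the certificates agree.

(b) Otherwise, for every algorithm that is exact on all strongly convex quadratics, some test of the view identifies the true list with probability one, for almost all linear terms.

**Proof.** Part (a) is Theorem 2(a). For (b), let each agent independently pick one of its two Hessians with equal probabilities, and let the linear terms be Gaussian. Apply Theorem 1, and test whether $\hat W_j=W_j^{T,o}(\mathbf H)$ for all $j$. This holds a.s. under the first list and fails a.s. under the second. ∎

## 5 Illustrative Examples

Consider the estimation problem simulated by Xie et al. (2025). There are $n=6$ sensors, the dimension is $p=2$, and

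$$f_i(x)=\|s_i-S_ix\|^2+0.01\|x\|^2,\qquad s_i=S_i\tilde x+\omega_i .$$

The entries of $S_i\in\mathbb R^{3\times2}$ are uniform on $[0,10]$, and $\omega_i$ is standard Gaussian noise. Given $S_i$, the linear term $b_i=2S_i^Ts_i$ is a nondegenerate Gaussian vector. Assumptions 1 and 2 hold for $\tilde x=0$. The law for any other $\tilde x$ is absolutely continuous with respect to this one, so the attacker need not know $\tilde x$.

By Corollary 1, an eavesdropper on all links recovers $S_i^TS_i$ and $S_i^Ts_i$ for at least four of the six sensors, whatever exact algorithm is used. By Theorem 2, any two chosen sensors can be kept from complete disclosure.

To illustrate Corollary 2, take two agents whose links are observed, with $H_1=H_2=2I\in\mathbb R^{2\times2}$. Let $T=I$ and $o(a)=a$. The residuals are $\operatorname{diag}(-2,2)$ and $\operatorname{diag}(2,-2)$. The pair

$$H_1'=\begin{pmatrix}2&2\\2&3\end{pmatrix},\qquad H_2'=\begin{pmatrix}2&0\\0&7\end{pmatrix}$$

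has $c_1=(2,1)^T$, $c_2=(0,3)^T$, and the same residuals. Algorithm 1 hides this large change in both objectives perfectly.

In contrast, consider the pair $(2I+D,\,2I-D)$ with a small symmetric $D\ne0$. It has the same sum as the original pair, and hence different residuals under every scheme. Every exact algorithm exposes this change, however small $D$ is.

## 6 Conclusions

Against a computationally unbounded attacker, every exact distributed optimization algorithm reveals the optimal gradient of each block, and the block Hessians up to total rank $p$. For quadratic objectives, Gaussian elimination with privately held pivots attains this limit. Stronger protection requires unobserved links, computational assumptions, or a loss of accuracy.

Theorem 1 establishes that a reconstruction exists, but it does not bound the cost of computing it or the number of rounds needed for a given precision. These quantitative questions remain open.
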